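# Exactly Truthful and Differentially Private Double Spectrum Auction with Optimal Social Welfare Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double spectrum auctions move idle channels to the users who need them, but their clearing prices can expose the bids. The mechanism DDSM of Chen et al. makes these prices differentially private and is only approximately truthful. In this paper, we present TDSM, which has the same privacy, individual rationality and budget balance, and is exactly truthful for every outcome of its coins. Let $H$ be the largest possible value of a buyer group. Basic TDSM uses a single price and comes within $H(2\ln H+7)/\epsilon$ of the expected welfare of the non-private auction TRUST, whatever the market size. In regular markets, which include all markets without spatial reuse, this also improves the welfare bound of DDSM. Improved TDSM competes with the benchmark of DDSM in every market. With $n$ sellers it loses $O(H\min\{n,\sqrt n+\ln H/\epsilon\})$. We prove that this is optimal up to a constant among auctions that split each price equally within a group, and that no other payment rule can remove the term $\sqrt n$.

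## I. Introduction

Much licensed spectrum lies idle while other users cannot obtain a channel. A double auction lets the license holders lease their channels, and lets buyers who do not interfere share one. Such an auction should reward honest bidding, and its prices should reveal little about any one bid.

Chen et al. [1] proposed DDSM for this purpose. Write $C=H-1$, let $\mathbb P$ be the set of pairs of clearing prices, and let $OPT$ be the welfare of the best pair. Their main result is an individually rational, budget balanced auction with $\epsilon$-differentially private prices and expected welfare at least
$$OPT-\frac{6C}{\epsilon}\ln\Big(e+\frac{\epsilon|\mathbb P|\,OPT}{2C}\Big).\tag{1}$$
It is $\epsilon u$-truthful, where $u$ is the largest utility a bidder can have. The later private call auctions of Diana et al. [2] are also approximately truthful.

Misreporting does pay in DDSM. For example, suppose that the selling price must be 1, there is one seller, and a single buyer has the maximum value 3. If the buyer is honest, the buying prices 1, 2 and 3 are equally likely. By bidding 2, the buyer gives up only a trade worth nothing to it, and makes both lower prices more likely.

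In this paper, we design TDSM, an exactly **T**ruthful and **D**ifferentially private double **S**pectrum auction **M**echanism, and determine how much welfare exact truthfulness costs. We make three contributions.

- We select one price with two noisy clocks. The auction is exactly truthful and loses at most $C(2\ln H+7)/\epsilon$ against TRUST [3]. In regular markets this is better than (1) whenever (1) is positive (Theorems 1–3).
- We improve the auction so that its loss against $OPT$ is $O(C\ln H/\epsilon+\min\{\Delta^+,C\sqrt K\})$ in every market. Here $K$ is the number of profitable transactions, and $\Delta^+$ is zero in regular markets (Theorems 4–6). One extension contains the guarantee of DDSM, up to a constant, as a special case. Another gives exact truthfulness in the model of [2] (Theorems 7–9).
- We prove matching lower bounds. In particular, no exactly truthful, individually rational and budget balanced auction satisfies (1) in all markets (Theorems 10–12).

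Section II discusses earlier work, and Section III sets up the model. Sections IV and V give the basic and improved mechanisms. Section VI proves the lower bounds, and Section VII concludes.

## II. Related Work

**Truthful double auctions.** McAfee [4] introduced trade reduction and its implementation by two price clocks. TRUST [3] added spatial reuse, and SBBA [5] obtained strong budget balance. Milgrom and Segal [6] studied the incentives of clock auctions in general. We also use random halving [7], [8], and consensus estimates with cross checking [9], [10]. The cross check of [10] rejects bidders one at a time, which would leave a double auction infeasible, so we apply it to matched pairs. These works do not provide differential privacy.

**Differentially private auctions.** Earlier results fall into two classes.

*Exactly truthful mechanisms.* Huang and Kannan [12] and Y. Chen et al. [13] gave private versions of VCG. VCG payments do not balance the budget in a double auction.

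*Two-sided markets.* DDSM [1] uses the exponential mechanism [11] and is our starting point. Diana et al. [2] treat markets without reuse and maximize volume. They achieve joint differential privacy by letting the auctioneer hold inventory. Di Gregorio et al. [15] privately learn a bilateral trade mechanism from samples, for use on fresh traders. We know of no earlier double auction that combines exact truthfulness, budget balance and private prices with a loss independent of the market size.

**Proof techniques.** Noisy ascending prices appear in [14], and our privacy proof adapts the shifting argument behind the sparse vector technique [16]. Our square-root lower bound adapts an argument of Ben-Zwi and Newman [17] for digital goods. Its extension uses virtual values [18] and the difficulty of charging a large group for a shared good [19]. The privacy lower bound is a packing argument [20].

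## III. Technical Preliminaries

### A. Problem Model

We use the model of [1]. Each of $M$ sellers offers one channel and submits an integer quotation $q_m\in[1..q_{max}]$. Each buyer wants one channel and submits an integer bid in $[1..b_{max}]$. True values lie in the same ranges, and utilities are quasilinear.

The buyers are divided, independently of their bids, into groups $G_1,\dots,G_L$ of size at most $n_{max}$. One channel serves one group. Put $H=n_{max}b_{max}$ and $C=H-1$. We assume $H\ge2$ and $0<\epsilon\le1$. We also assume $q_{max}\le H$, since no group can afford more. The *group bid* and *group value* are
$$g_l=|G_l|\min_{i\in G_l}b_i,\qquad v_l=\sum_{i\in G_l}b_i,$$
so $1\le g_l\le v_l\le H$. A *party* is a group or a seller. The members of a winning group share its price equally. The social welfare $SW$ is the total value of the winning buyers minus that of the winning sellers. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

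**The benchmark of DDSM.** Let $\mathbb P$ consist of the integer pairs $p=(p_s,p_g)$ with $1\le p_s\le q_{max}$ and $p_s\le p_g\le H$. Then $H\le|\mathbb P|\le H^2$. A group accepts $p$ if $g_l\ge p_g$, and a seller accepts if $q_m\le p_s$. Let $k(p)$ be the smaller of the numbers of accepting groups and accepting sellers.

The *posted auction at $p$* orders each side uniformly at random. It matches the $j$th accepting group with the $j$th accepting seller for $j\le k(p)$. This is the allocation rule of DDSM. Its expected welfare is
$$W(p)=k(p)\,(\bar v(p)-\bar q(p)),$$
where the bars denote averages over accepting parties, and $W(p)=0$ if $k(p)=0$. We put $OPT=\max_pW(p)$. One can also read [1] as fixing the random orders in advance, and Theorem 8 covers that reading.

**The benchmark of TRUST.** Sort the groups by non-increasing group bid and the sellers by non-decreasing quotation, breaking ties by index. Let $K$ be the largest $j$ with $g_{(j)}\ge q_{(j)}$, or 0 if there is none. Equivalently, $K=\max_pk(p)$. Define
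$$W_T=\sum_{j\le K}(v_{(j)}-q_{(j)}),\qquad \Delta=OPT-W_T,\qquad\Delta^+=\max\{\Delta,0\}.$$
TRUST executes all but the last of these $K$ transactions, so its welfare is at most $W_T$.

A market is *regular* if, for every $d>K$, the average of $v_{(1)},\dots,v_{(d)}$ is at most the average of $v_{(1)},\dots,v_{(K)}$. Markets with $K=0$ also count as regular. If all groups are single buyers, the market is regular and $W_T$ is the maximum welfare over all allocations.

**Lemma 1.** *In a regular market, $OPT\le W_T$.*

*Proof.* Suppose $k(p)\ge1$ and $d$ groups accept $p$. Put $j=\min\{d,K\}\ge k(p)$, and let $a$ be the average of $v_{(1)},\dots,v_{(j)}$. Then $\bar v(p)\le a$ and $a\ge g_{(j)}\ge q_{(j)}$. Hence
$$W(p)\le\sum_{i\le k(p)}(a-q_{(i)})\le\sum_{i\le j}(a-q_{(i)})\le W_T.\qquad\blacksquare$$

**Lemma 2.** *Deleting one party changes $K$ by at most 1, and changes each of $W(p)$, $OPT$ and $W_T$ by at most $C$. The bound $C$ also holds for the welfare of a posted auction with fixed orders. Changing the reports of one party has at most twice these effects.*

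*Proof.* Consider a posted auction with fixed orders, or the allocation defining $W_T$. Deleting a loser does not change the winners. If a winner is deleted, either the next party on its side replaces it, or one winner on the other side is dropped. In both cases the welfare changes by a difference of two numbers in $[1..H]$. Averages and maxima preserve this bound. A change of reports is a deletion followed by an insertion. ∎

### B. Related Solution Concepts

**Definition 1 (Truthfulness).** A mechanism is *$\gamma$-truthful* if no bidder can raise its expected utility by more than $\gamma$ by misreporting, whatever the others report. It is *universally truthful* if honest reporting is a dominant strategy for every fixed outcome of its coins.

**Definition 2 (Differential Privacy).** An output is *$\epsilon$-differentially private* if changing one report multiplies the probability of any set of outputs by at most $e^\epsilon$.

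As in the privacy theorems of [1], the protected output is the announcement of prices. Section V-D protects the allocation as well.

**Lemma 3 (Standard tools [11], [16]).** *Suppose one report changes a number $f$, and each score $f(p)$, by at most $\sigma$.*

1. *Adding Laplace noise of scale $\beta$ to $f$ is $\sigma/\beta$-differentially private.*
2. *Drawing $p\in\mathbb P$ with probability proportional to $e^{f(p)/\beta}$ is $2\sigma/\beta$-differentially private, and $E f(p)\ge\max f-\beta\ln|\mathbb P|$.*
3. *Privacy parameters add under adaptive composition.*

We obtain truthfulness from the following property.

**Definition 3 (Fixed Offers).** A deterministic auction that matches groups with sellers has *fixed offers* if the following holds for each party and all reports of the other parties. Either the party never wins, or there are an integer price $\pi$, a threshold $\tau$ and a partner such that:

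- a group wins exactly when $g_l\ge\tau$, where $\tau\in\{\pi,\pi+1\}$;
- a seller wins exactly when $q_m\le\tau$, where $\tau\in\{\pi-1,\pi\}$;
- whenever the party wins, it trades at $\pi$ with that partner.

Losers neither pay nor receive anything. A posted auction with fixed orders has fixed offers.

**Lemma 4.** *An auction with fixed offers is truthful and individually rational.*

*Proof.* A buyer of value $w$ in a group of size $r$ gets either $0$ or $w-\pi/r$. If $rw<\pi$, the honest bid loses. If $rw=\pi$, every bid yields 0. Suppose $rw>\pi$ and some bid wins. Then every other member bids at least $\tau/r$, and $rw\ge\pi+1\ge\tau$, so the honest bid wins too. Thus honesty is optimal and never yields negative utility. Sellers are symmetric. ∎

## IV. Our Mechanism: TDSM

### A. Design Rationale

A buying clock rises and a selling clock falls until they meet. At each step, the clock of the side that appears larger moves. A party that remains strictly willing to trade has no influence on the meeting point. Two difficulties arise.

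The first is privacy. The clocks may alternate about $H$ times, and paying for each alternation would exhaust the privacy budget. We show that the event of meeting at a given price is decided by only two comparisons.

The second is ties. A group may shade its bid so that the clocks meet exactly there. We use the same noise to cap the volume, so that such a group does not win.

### B. Design Detail

**(1) Buyer Group Formation.** Any bid-independent grouping may be used. If it is random, we condition on it.

**(2) Price Selection.** For integers $p$, define
$$D_p=|\{l:g_l>p\}|,\qquad S_p=|\{m:q_m<p\}|.$$
Thus $D_{p-1}$ groups and $S_{p+1}$ sellers accept the single price $p$.

> **Algorithm 1: Noisy Double Clock**
>
> 1. Put $\lambda=2/\epsilon$. Independently draw $\xi_1,\dots,\xi_H,\zeta_1,\dots,\zeta_H$ from the exponential distribution with mean $\lambda$, and $\theta$ from the Laplace distribution with scale $\lambda$.
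> 2. Put $d_j=D_j-\xi_j+\theta$ and $s_j=S_j-\zeta_j$ for $j\in[1..H]$.
> 3. Start with $a=1$ and $c=H$. While $a<c$, increase $a$ by 1 if $d_a>s_c$, and otherwise decrease $c$ by 1.
> 4. Announce $p=a$.

**(3) Winner Determination.** With the convention $\min\emptyset=\infty$, let
$$X=\min_{1\le a<p}d_a,\qquad Y=\min_{p<c\le H}s_c.\tag{2}$$
If $Y<X$, let $\kappa$ be the largest integer with $\kappa-\xi_p+\theta\le Y$. Otherwise let $\kappa$ be the largest integer with $\kappa-\zeta_p<X$. Put
$$k_0=\min\{D_{p-1},S_{p+1}\},\qquad k=\min\{k_0,\kappa\}.$$
List the groups with $g_l>p$ by index, followed by those with $g_l=p$ by index. List the sellers with $q_m<p$ and then those with $q_m=p$ in the same way. The first $k$ parties of each list win. The winners are matched in order of index and trade at price $p$.

### C. Analysis

We first describe where the clocks meet.

**Lemma 5.** *Fix any $p\in[1..H]$ and define $X,Y$ by (2). Algorithm 1 returns $p$ if and only if*
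$$\text{(i)}\ \ d_p\le Y<X\qquad\text{or}\qquad\text{(ii)}\ \ s_p<X\le Y.$$

*Proof.* Suppose $Y<X$, and let $c^*>p$ attain $Y$. While $a<p$ we have $d_a>s_{c^*}$, so the selling clock cannot leave $c^*$. The buying clock therefore reaches $p$ while $c\ge c^*$. The output is $p$ exactly when the buying clock never moves again, that is, when $d_p\le s_{c'}$ for all $p<c'\le c$. This range contains $c^*$, so the condition is $d_p\le Y$.

Suppose $X\le Y$. Since $H\ge2$, $X$ is finite. Let $a^*<p$ attain it. While $c>p$, the buying clock cannot leave $a^*$, so the selling clock reaches $p$ while $a\le a^*$. The output is $p$ exactly when $d_{a'}>s_p$ for all $a\le a'<p$, that is, when $X>s_p$. ∎

When $Y<X$, condition (i) says $D_p\le\kappa$. When $X\le Y$, condition (ii) says $S_p\le\kappa$. In particular, $k\ge0$.

**Theorem 1.** *The price of TDSM is $\epsilon$-differentially private, even if all bids in one group change.*

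*Proof.* Change the reports of one party. The resulting changes in the differences $d_a-s_c$ either all lie in $\{0,1\}$ or all lie in $\{-1,0\}$. Fix $p$.

Event (i) says that $d_p\le s_c$ for all $c>p$, and that some $c>p$ has $d_a>s_c$ for all $a<p$. Add 1 to $\theta$ if necessary, so that all changes lie in $\{0,1\}$. Then add 1 to $\xi_p$. Now no $d_p-s_c$ has increased, and no $d_a-s_c$ with $a<p$ has decreased. This translation of the noise maps event (i) for the old reports into event (i) for the new reports.

Event (ii) says that $d_a>s_p$ for all $a<p$, and that some $a<p$ has $d_a\le s_c$ for all $c>p$. Subtract 1 from $\theta$ if necessary, so that all changes lie in $\{-1,0\}$. Then add 1 to $\zeta_p$. No $d_a-s_p$ has decreased, and no $d_a-s_c$ with $c>p$ has increased. So event (ii) is preserved as well.

Each translation stays in the support of the noise and multiplies its density by at least $e^{-2/\lambda}=e^{-\epsilon}$. The two events are disjoint, and adding their probabilities proves the theorem. ∎

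**Theorem 2.** *For every outcome of its coins, TDSM has fixed offers. Hence it is universally truthful and individually rational. It pays out exactly what it collects.*

*Proof.* Fix the coins and the other parties. Suppose group $l$ wins at price $p$ with group bid $g$. We claim that every group bid $g'>p$ gives the same price and the same winners.

Since $g\ge p$, the counts $D_a$ with $a<p$ do not change. Neither do $X$, $Y$, $\kappa$ and $k$, evaluated at $p$. If $g>p$, then $D_p$ and both lists are also unchanged, and the claim follows from Lemma 5.

If $g=p$, then $D_p$ increases by one. Group $l$ won from a position behind all $D_p$ groups bidding above $p$, so $D_p+1\le k\le\kappa$. Thus (i) still holds if it held before, and (ii) does not involve $D_p$. The price remains $p$. Group $l$ moves within the first $k$ positions of its list, so the winners remain the same. This proves the claim.

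If $g<g'$ are both winning bids, the claim applied to $g$ shows that they give the same price $p$ and the same partner. Every bid above $p$ wins and no bid below $p$ wins, as Definition 3 requires. For a seller the argument is symmetric, using $S_p+1\le k\le\kappa$ in case (ii). Finally, equally many groups and sellers trade at one price. ∎

**Theorem 3.** *In every market, TDSM satisfies*
$$E[SW]\ge W_T-\frac{C(2\ln H+7)}{\epsilon}.$$
*In a regular market the same bound holds with $OPT$ in place of $W_T$.*

*Proof.* Let $\nu$ be the largest of the $2H$ exponential variables, and put $t=\nu+|\theta|+1$. Then
$$E\,t\le\lambda(1+\ln 2H)+\lambda+1\le(2\ln H+7)/\epsilon.\tag{3}$$
We show that $W_T-SW\le Ct$.

If $p<H$, the selling clock left $p+1$ at a time when $d_a\le s_{p+1}$ for some $a\le p$. If $p>1$, the buying clock left $p-1$ when $d_{p-1}>s_c$ for some $c\ge p$. Also $D_H=S_1=0$. By monotonicity of the counts, in all cases
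$$D_p\le S_{p+1}+t-1,\qquad S_p\le D_{p-1}+t-1.\tag{4}$$
Put $k^+=\max\{k_0,D_p,S_p\}$. A single price above $p$ allows at most $D_p$ transactions, and one below $p$ allows at most $S_p$. Together with (4), this gives
$$K\le k^+\le k_0+t-1.\tag{5}$$
In case (i), $\kappa\ge D_p$ and $\kappa\ge Y-\theta-1\ge S_{p+1}-t$. In case (ii), $\kappa\ge S_p$ and $\kappa\ge X-1\ge D_{p-1}-t$. Either way $k^+\le\kappa+t$. Therefore $k^+-k\le t$.

On each side, the $k$ winners lie among the first $k^+$ parties of the sorted order. So do the $K$ parties counted in $W_T$. Hence at most $t$ of the latter lose on each side. Write both $W_T$ and $SW$ as sums of terms $v_l-p$ and $p-q_m$. These terms are nonnegative for winners, so
$$W_T-SW\le t(H-p)+t(p-1)=Ct.$$
Now apply (3) and Lemma 1. ∎

If (1) is positive, then $OPT\ge2C/\epsilon$, and the loss allowed by (1) is at least $6C\ln(e+H)/\epsilon$. This exceeds the loss in Theorem 3 for all $H\ge2$. In regular markets, TDSM thus improves both the truthfulness and the welfare guarantee of DDSM.

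## V. Improvement of TDSM

In an irregular market, groups with low group bids may have high values, and a lottery at a low price can beat TRUST. We now compete with $OPT$ in these markets too, and then give three extensions.

### A. Improved Mechanism

We add a second truthful auction and switch to it when $\Delta$ is large. A bidder might manipulate the switch. We therefore execute a transaction only if its two parties could not have affected the decision.

#### 1) Design Detail

All coins below are independent and are drawn in advance.

**(1) Auction Selection.** Draw $U$ uniformly from $[1,2]$, and draw Laplace noise $\eta$ of scale $\beta=16C/\epsilon$. Compute
$$Z=\Delta-UC\sqrt K+\eta,$$
and announce whether $Z>0$.

**(2) Price Selection.** If $Z\le0$, run basic TDSM with budget $\epsilon/2$. Otherwise run the following *halving auction*.

Assign each party to half 1 or half 2 by a fair coin. Let $W^i(p)$ be $W(p)$ computed in half $i$. Draw $p^i\in\mathbb P$ with probability proportional to $\exp(\epsilon W^i(p)/(8C))$, and announce both pairs. Run the posted auction at $p^1$ in half 2, and the posted auction at $p^2$ in half 1.

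**(3) Transaction Confirmation.** For each matched group $l$ and seller $m$, let $Z_{lm}$ be the value of $Z$ in the market without these two parties, using the same $U$, $\eta$ and $H$. Execute the transaction if $|Z_{lm}|>8C$. Otherwise both parties lose.

#### 2) Analysis

By Lemma 2, deleting one party changes $Z$ by at most $4C$. Hence
$$|Z-Z_{lm}|\le8C\quad\text{for all reports of }l\text{ and }m.\tag{6}$$

**Theorem 4.** *The announcements of improved TDSM are $\epsilon$-differentially private.*

*Proof.* For fixed $U$, a change of one party moves $Z-\eta$ by at most $8C$, so step (1) costs $\epsilon/2$. In the halving auction, a party affects only the pair computed from its own half. That pair costs $\epsilon/2$ by Lemmas 2 and 3. Basic TDSM also costs $\epsilon/2$, and composition finishes the proof. ∎

**Theorem 5.** *Improved TDSM is universally truthful, individually rational and budget balanced.*

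*Proof.* Fix the coins. Basic TDSM has fixed offers by Theorem 2. So does the halving auction, because each party faces prices computed from the other half.

Fix all parties but one, and suppose that some report puts this party in an executed transaction $(l,m)$. Then $|Z_{lm}|>8C$. By (6), the same auction is selected whatever the party reports. In that auction, all its winning reports give the same price and partner. They therefore lead to the same value $Z_{lm}$ and are all confirmed. Thus the whole mechanism has fixed offers, and Lemma 4 applies. In each executed transaction, the group pays at least what the seller receives. ∎

**Lemma 6.** *Before confirmation, the halving auction has expected welfare at least $OPT-120C\sqrt K-32C\ln H/\epsilon$.*

*Proof.* Assume $K\ge1$. Let $\Xi_i=\max_p|W^i(p)-W(p)/2|$. We first show that $E\,\Xi_i\le20C\sqrt K$.

Let $\sigma_j$ be $1$ if the $j$th sorted group is in half 1, and $-1$ otherwise. Define
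$$R_d=\sum_{j\le d}\sigma_j,\qquad V_d=\sum_{j\le d}\sigma_j\frac{v_{(j)}-1}{C}.$$
Define $R'$ and $V'$ likewise from the sorted sellers and their quotations. These four sequences are martingales with increments in $[-1,1]$. For such a sequence $x$, put $\|x\|=\max_d\min\{1,K/d\}|x_d|$. Doob's inequality gives $E\max_{d\le r}x_d^2\le4r$. Splitting the indices at $2K,4K,8K,\dots$, we get
$$E\|x\|^2\le\sum_{i\ge0}4^{-i}\cdot4\cdot2^{i+1}K=16K,$$
so $E\|x\|\le4\sqrt K$.

Fix $p$ with $k=k(p)\ge1$, and mark the quantities of half 1 by a superscript. Then
$$W^1-W/2=(k^1-k/2)(\bar v-\bar q)+k^1(\bar v^1-\bar v)-k^1(\bar q^1-\bar q),$$
where the last two terms are absent if $k^1=0$.

On one side exactly $k$ parties accept, and on the other at least $k$ do. So $k^1$ lies between $(k+R_k)/2$ and $(k+R'_k)/2$. Since $k\le K$, the first term is at most $C(\|R\|+\|R'\|)/2$ in absolute value.

If $d$ groups accept $p$, direct expansion gives
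$$d(\bar v^1-\bar v)=CV_d-(\bar v^1-1)R_d.$$
Since $k^1\le\min\{d,K\}$, the second term is at most $C(\|V\|+\|R\|)$ in absolute value. The third is likewise at most $C(\|V'\|+\|R'\|)$. These bounds do not depend on $p$, so $E\,\Xi_1\le20C\sqrt K$. The same holds for $\Xi_2$.

Now $W^2(p^1)\ge W^1(p^1)-\Xi_1-\Xi_2$ and $\max_pW^1(p)\ge OPT/2-\Xi_1$. By Lemma 3,
$$E\,W^2(p^1)\ge OPT/2-60C\sqrt K-16C\ln H/\epsilon.$$
Adding the symmetric bound proves the lemma. ∎

**Theorem 6.** *In every market, improved TDSM satisfies*
$$E[SW]\ge\max\{OPT,W_T\}-O\Big(\frac{C\ln H}{\epsilon}+\min\{\Delta^+,\,C\sqrt K\}\Big).$$

*Proof.* The case $K=0$ is trivial. Put $\rho=C\sqrt K$, and let $A$ be the event $\eta\ge\rho-\Delta-16C$. It contains the event $Z\ge-16C$.

By (6), a transaction can be cancelled only if $|Z|\le16C$. Given $\eta$, this has probability at most $32C/\rho$ over $U$, and probability zero outside $A$. Either auction makes at most $2K$ transactions, each with welfare in $[0,C]$. Cancellations therefore cost at most $64\rho\Pr[A]$ in expectation.

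The coins of the two auctions are independent of $Z$. By Theorem 3 and Lemma 6, the expected loss against $\max\{OPT,W_T\}$ is at most
$$O(C\ln H/\epsilon)+\Delta^+\Pr[Z\le0]+(-\Delta)^+\Pr[Z>0]+184\rho\Pr[A].$$
We bound the last three terms using $E|\eta|=\beta$.

- If $Z\le0$, then $\Delta\le2\rho+|\eta|$. So $\Delta^+\Pr[Z\le0]\le\min\{\Delta^+,2\rho+\beta\}$.
- If $Z>0$, then $-\Delta\le|\eta|$. So $(-\Delta)^+\Pr[Z>0]\le\beta$.
- On $A$ we have $\rho\le\Delta^++16C+|\eta|$. So $\rho\Pr[A]\le\min\{\rho,\Delta^+\}+16C+\beta$.

Since $C$ and $\beta$ are both $O(C\ln H/\epsilon)$, the theorem follows. ∎

### B. Extension to Approximate Truthfulness

Let $u=\max\{q_{max},b_{max}\}-1$, and assume $u\ge1$. The next result interpolates between TDSM and DDSM.

**Theorem 7.** *Let $\gamma>0$ and $\mu=\min\{\epsilon,\gamma/u\}$. There is a $\gamma$-truthful, individually rational and budget balanced auction with $\epsilon$-differentially private announcements whose expected loss against $OPT$ is*
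$$O\Big(\frac{C\ln H}{\epsilon}+\min\Big\{\Delta^+,\ C\sqrt K,\ \frac C\mu\ln\frac{H\epsilon}{\mu}\Big\}\Big).$$

*Proof.* Put $\Phi=\min\{\Delta^+,C\sqrt K\}$, $\beta=8C/\mu$ and $T=2\beta\ln(H\epsilon/\mu)$. Test whether $\Phi$ plus Laplace noise of scale $\beta$ exceeds $T$. If it does, draw $p$ with probability proportional to $e^{W(p)/\beta}$ and run the posted auction at $p$. Otherwise run improved TDSM with budget $\epsilon/2$.

One report moves $\Phi$ by at most $4C$. The test and the draw thus cost $\mu/2$ each, which proves privacy. Together they choose $\mu$-privately among truthful, individually rational and budget balanced auctions, in which honest utilities lie in $[0,u]$. A lie therefore gains at most $(1-e^{-\mu})u\le\gamma$.

Let $\alpha$ be the probability that the test succeeds. The loss is at most
$$O\big(C\ln H/\epsilon+(1-\alpha)\Phi\big)+2\alpha\beta\ln H.$$
As in Theorem 6, $(1-\alpha)\Phi\le\min\{\Phi,T+\beta\}$, and $\beta\le T$. If $\Phi\ge T/2$, the last term is at most $T\le2\min\{\Phi,T\}$. Otherwise $\alpha\le e^{-T/(2\beta)}=\mu/(H\epsilon)$, and that term is $O(C/\epsilon)$. ∎

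Taking $\gamma=\epsilon u$ recovers the guarantee of DDSM up to a constant factor.

### C. Extension to a Single Price Pair

The halving auction announces two price pairs. One pair suffices if we accept an extra factor $\sqrt{\ln H}$ in the worst case.

**Theorem 8.** *Let $n=\min\{M,L\}$. There is a universally truthful, individually rational and budget balanced auction with one $\epsilon$-differentially private price pair and expected loss $O(C\ln H/\epsilon+C\sqrt{n\ln H})$ against $OPT$. This remains true if $W(p)$ is defined by fixed, bid-independent orders for each $p$.*

*Proof.* Put $\beta=4C/\epsilon+C\sqrt{n/\ln H}$. Give each pair the score $W(p)+\beta E_p$, where the $E_p$ are independent exponential variables of mean 1. Run the posted auction at the pair $\hat p$ of highest score. Execute a transaction exactly when, in the market without its two parties, $\hat p$ leads every other pair by more than $4C$.

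Given the other noise variables, $p$ is selected when $E_p$ exceeds a threshold. One report moves this threshold by at most $4C/\beta\le\epsilon$, which gives privacy. Deleting two parties moves each lead by at most $4C$, so the proof of Theorem 5 applies.

All transactions are executed if the lead in the full market exceeds $8C$. By memorylessness of $E_{\hat p}$, this fails with probability at most $8C/\beta$. Also $W(\hat p)\ge OPT-\beta\max_pE_p$. The expected loss is thus at most $\beta(1+\ln|\mathbb P|)+8C^2n/\beta$. By Lemma 2, the same argument works for fixed orders. ∎

### D. Extension to Joint Privacy

An auction is *jointly* $\epsilon$-differentially private if, for every party, the price together with the outcomes of all other parties is $\epsilon$-differentially private in that party's reports. For groups of size one, this is the notion used in [2]. As in [2], we let the auctioneer absorb the difference between the numbers of channels bought and sold. We claim no budget balance here.

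**Theorem 9.** *Let $n=M+L$. There is a universally truthful, individually rational and jointly $\epsilon$-differentially private auction with a single price and the following guarantee. At least $K-t$ parties win on each side, and the two numbers of winners differ by at most $t$, where $E\,t\le(2\ln(nH)+7)/\epsilon$.*

*Proof.* Label the sellers $1,\dots,M$ and the groups $M+1,\dots,n$. The labels play the role of the lottery numbers in [2]. A party with label $i$ and quotation or group bid $x$ gets the position $n(x-1)+i$. Positions are distinct, and replacing reports by positions does not change $K$.

Run Algorithm 1 on the positions, with range $[1..nH]$, and let $z$ be its output. The groups above $z$ and the sellers below $z$ win, at price $\lceil z/n\rceil$. By Theorem 1, $z$ is private. Each outcome depends only on $z$ and the party's own reports, which gives joint privacy, as in [14].

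By Lemma 5, a winner that moves to any other position on the same side of $z$ leaves $z$ unchanged. So all its winning reports give the same $z$. It wins if its report is strictly on the willing side of the price, and loses if its report is strictly on the other side. The proof of Lemma 4 now applies.

Distinct positions give $D_{z-1}\le D_z+1$ and $S_{z+1}\le S_z+1$. Then (4) and (5) yield $|D_z-S_z|\le t$ and $\min\{D_z,S_z\}\ge K-t$, and (3) bounds $E\,t$. ∎

A union bound gives $t=O(\ln(nH/\alpha)/\epsilon)$ with probability $1-\alpha$. This matches the order of the volume bound in [2, Theorem 2], and that of its inventory bound when $H$ is polynomial in $n$. The incentive error falls from $O(\epsilon H)$ to zero.

## VI. Performance Limits

Call a mechanism *standard* if every outcome satisfies these conditions:

- Groups win as a whole and pay at most their group bids.
- Winning sellers receive at least their quotations, and losers have no transfers.
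- There are no more winning groups than winning sellers, and there is no deficit.

The bound on a group's payment follows from individual rationality when its members pay equal shares. A standard mechanism has *private prices* if it produces an $\epsilon$-differentially private list with one price per seller, and pays each winning seller its listed price. DDSM and both versions of TDSM are standard and have private prices.

### A. The Cost of Truthfulness

**Theorem 10.** *Let $n_{max}\ge2$, $b_{max}\ge9$, $q_{max}\ge H/2$ and $0\le\gamma\le H/100$. For every $n\ge1$, every $\gamma$-truthful standard mechanism has expected loss $\Omega(C\min\{\sqrt n,C/\gamma\})$ against $OPT$ in some market with at most $n$ sellers. Here $C/0=\infty$, and no privacy is assumed.*

*Proof.* Put $b_0=\lfloor b_{max}/9\rfloor$ and $h=n_{max}b_0\ge H/17$. Take $L=20n^2$ groups of size $n_{max}$. Of these, $n$ have $(g_l,v_l)=(4h,5h)$ and the rest have $(g_l,v_l)=(3h,6h)$. To obtain these numbers, let one member bid $4b_0$ or $3b_0$, and spread the remaining value as evenly as possible over the others. No bid exceeds $9b_0$.

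Each of $n$ sellers independently has value $3h$ or $4h$ with equal probability. Let $I$ be the number of low sellers. Then
$$W(3h,3h)\ge3hI-h/20,\qquad W(4h,4h)=h(n+I).\tag{7}$$
The variable $2I-n$ has second moment $n$ and fourth moment at most $3n^2$. Hölder's inequality gives $E|2I-n|\ge\sqrt{n/3}$. Since $\max\{3I,n+I\}=(4I+n+|2I-n|)/2$,
$$E[OPT]\ge\tfrac32hn+\tfrac15h\sqrt n.\tag{8}$$

Let $x_1$ and $x_2$ be the expected numbers of winning low and high sellers, so $x_1\le n/2$. A low seller that quotes $4h$ earns at least $h$ whenever it wins. Its honest expected utility is therefore at least $h\Pr[\text{win}\mid\text{high}]-\gamma$. Summing, the sellers' expected utility is at least $hx_2-\gamma n/2$. The winning sellers have expected total value $3hx_1+4hx_2$. Hence
$$E[\text{winning sellers' values}+\text{sellers' receipts}]\ge6hx_1+9hx_2-\gamma n/2.\tag{9}$$
Every group has $v_l+g_l=9h$, so
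$$E[\text{winning buyers' values}+\text{buyers' payments}]\le9h(x_1+x_2).\tag{10}$$
Subtract (9) from (10) and use budget balance. This gives $E[SW]\le\frac32hn+\gamma n/2$. By (8), some profile has loss at least $h\sqrt n/5-\gamma n/2$.

Apply this construction with $n'=\min\{n,\lfloor(h/(5\gamma))^2\rfloor\}\ge1$ sellers, or $n'=n$ if $\gamma=0$. The loss is at least $h\sqrt{n'}/10$. ∎

In this range $u=\Theta(C)$, so the dependence on $\gamma$ in Theorem 7 is optimal up to its logarithm. For exact truthfulness, other payment rules cannot remove the square root.

**Theorem 11.** *For every $n\ge1$ there is a market structure with $n$ sellers, $b_{max}=9$ and $n_{max}=O(n\ln(n+1))$ with the following property. Every mechanism that is truthful, individually rational and budget balanced in expectation loses $\Omega(C\sqrt n)$ against $OPT$ on some profile. The mechanism may use arbitrary transfers and may serve part of a group.*

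*Proof.* Use the sellers and the numbers of groups from Theorem 10, with $h=n_{max}=\lceil16200\,n\ln(L+1)\rceil$. Draw all buyer values independently. They are uniform on $\{4,6\}$ in the first $n$ groups and uniform on $\{3,9\}$ in the others.

Given the sellers, the right sides of (7) remain lower bounds on the expected values of $W$. Indeed, a group of the second kind accepts $4h$ only if its value is $9h$, which raises the average. Thus (8) holds. The proof of (9) also applies, with $\gamma=0$.

Consider a buyer with possible values $x<y$, at which it wins with probabilities $w_x$ and $w_y$. By individual rationality, its expected payment at $x$ is at most $xw_x$. By truthfulness, its expected payment at $y$ is at most $yw_y-(y-x)w_x$. Its contribution to the left side of (10) is therefore at most $E[\psi\cdot\mathbf 1_{\text{win}}]$, where $\psi(x)=3x-y$ and $\psi(y)=2y$.

The variable $\psi$ is uniform on $\{6,12\}$ or on $\{0,18\}$, so it is nonnegative with mean 9. Let $\Psi_l$ be its sum over $G_l$. At most $n$ groups get a channel, so (10) holds with the additional term
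$$n\,E\max_l(\Psi_l-9h)^+\le9n\sqrt{2h\ln(L+1)}\le h\sqrt n/10.$$
The first inequality is the maximal inequality for sub-Gaussian variables, applied to sums of $h$ independent centered terms in $[-9,9]$. It follows that $E[OPT]-E[SW]\ge h\sqrt n/10$, and $C<9h$. ∎

### B. The Optimal Loss

**Theorem 12.** *Let $n_{max}\ge2$, $b_{max}\ge9$ and $q_{max}\ge H/2$. Among exactly truthful standard mechanisms with private prices, the smallest worst-case expected loss against $OPT$ over markets with at most $n$ sellers is*
$$\Theta\Big(C\min\Big\{n,\ \sqrt n+\frac{\ln H}{\epsilon}\Big\}\Big).$$
*Improved TDSM attains this order.*

*Proof.* The upper bound follows from Theorem 6, since $K\le n$, $SW\ge0$ and $OPT\le Cn$. Theorem 10 gives the lower bound $\Omega(C\sqrt n)$. It remains to prove the lower bound $\Omega(C\min\{n,\ln H/\epsilon\})$.

Consider the prices $\pi=rx$ with integers $n_{max}/2<r\le n_{max}$ and $2\le x\le b_{max}/2$. Fix one representation of each. The number $J$ of distinct prices satisfies
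$$J\ge\max\{n_{max}/2,\ b_{max}/3\}\ge\max\{3,\sqrt{H/6}\},$$
so $\ln(J/2)=\Omega(\ln H)$. Put $m=\min\{n,\lfloor\ln(J/2)/(2\epsilon)\rfloor\}$. If $m=0$, then $\ln H/\epsilon=O(1)$ and Theorem 10 suffices. Assume $m\ge1$.

Take $m$ sellers and $m$ groups of each size $r$ in the range above. In the base profile, all sellers quote 1. One member of each group bids 1, and the other members bid $b_{max}$. In the profile for $\pi=rx$, all sellers quote $\pi$, and the low member of each group of size $r$ bids $x$. This changes $2m$ reports.

In that profile, the groups of size $r$ have group bid $\pi$. All other group bids are at most $n_{max}<\pi$. Since there is no deficit, each winning seller receives exactly $\pi$, and equally many groups win, all of size $r$. Each transaction has welfare
$$w=(r-1)(b_{max}-x)\ge H/8,$$
and $OPT=mw$.

Under the base profile, some $\pi$ is listed for at most $m/J$ sellers in expectation. By privacy, under the profile for $\pi$ it is listed for at most $e^{2m\epsilon}m/J\le m/2$ sellers in expectation. Only these sellers can win. The loss is thus at least $mH/16$, as required. ∎

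## VII. Conclusions

We have shown that a double spectrum auction can have differentially private prices together with exact truthfulness, individual rationality and budget balance. In regular markets, a noisy double clock achieves this with a better welfare guarantee than DDSM. In general markets, confirming transactions in pairs lets us combine the clock with random halving, and the resulting worst-case loss is optimal up to a constant among standard mechanisms. Our lower bound for arbitrary payment rules uses large groups. It remains open whether unequal payments within groups of bounded size can avoid the square-root term.
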